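# The Data Scaling Law of Compositional Tasks Beyond Pattern Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2025) study compositions of random lookup tables over $n$ tokens. They prove a data scaling law for pattern matching on two hops, and measure exponents of 2.43 and 2.58 for Transformers on two tasks with four inputs. We ask which exponent the task itself imposes on an efficient learner. Our upper bounds are polynomial-time algorithms that recover the target exactly. Our lower bounds hold for all low-degree predictors under any fixed positive rate of label noise. (1) For every fixed $L\ge3$, the exponent of the $L$-hop task is exactly $5/2$. (2) For every binary tree with at least four inputs, an explicit recursion gives the exponent to within $1/2$. It is exact for balanced trees, and both ends of the interval occur. (3) On every tree with at least six inputs, the target can be recovered while pattern matching covers a vanishing fraction of the domain.

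## 1 Introduction

How much data does it take to learn a composition from its final answers alone? Chang et al. (2025) give this question a clean form. Each primitive is a random table $[n]^2\to[n]$, the tables are composed along a tree, and the required training set grows as a power of $n$. They formalize pattern matching as the substitution of fragments seen to agree in shared contexts, and call the inputs reachable in this way the *coverage*.

Their theorem treats one mechanism on one structure. Their experiments suggest a broader claim: the exponent belongs to the task, and it rises with the number of steps. Information theory cannot explain such a rise, since about $n^2\log n$ examples suffice for high accuracy on any fixed tree. An explanation that covers different learners has to account for computation. We give one.

- **The exponent of multi-hop learning is $5/2$ at every depth from three on (Theorem 4.1).** A polynomial-time learner attains it without intermediate supervision, and low-degree predictors fail below it.
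- **On general trees, the exponent is governed by branching (Theorem 5.1).** It lies between $\gamma(T)$ and $\gamma(T)+\frac12$ for an explicit quantity $\gamma(T)$. For the complete tree with $\ell\ge4$ inputs it equals $\log_2\ell+\frac12$.
- **Random tables admit efficient generalization far outside the coverage (Corollary 5.2).** Coverage needs exponent at least $(\ell+1)/2$. This agrees with our exponent at four inputs, the largest size for which Chang et al. measure scaling without Chain-of-Thought. It is strictly larger from six inputs on.

| Task | Lower bound for coverage | Exponent proved here | Measured by Chang et al. |
|---|---|---|---|
| Parallel 2-Hop | $5/2$ | $5/2$ | 2.43 |
| 3-Hop | $5/2$ | $5/2$ | 2.58 |
| $L$-Hop, $L\ge4$ | $(L+2)/2$ | $5/2$ | – |
| Complete tree of depth $d\ge3$ | $(2^d+1)/2$ | $d+1/2$ | – |

## 2 Related Work

**Learning hierarchical functions.** Grouping fragments by their statistical relation to the label is an established idea (Malach & Shalev-Shwartz, 2018; Cagnetta et al., 2024). Ren et al. (2026) prove that layerwise training learns the Random Hierarchy Model in this way, with a sample bound exponential in the number of levels. Our averaging step uses the same idea. To avoid paying for every level, we also carry the label backward through tables that have not yet been learned. Our comparisons use a form of the $\ell_2$ closeness test of Chan et al. (2014).

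**Learning automata.** A multi-hop task is a layered automaton with a large alphabet. Angluin & Chen (2015) study random automata with observed final states. Cheng (2026) learns random binary automata from acceptance labels in polynomial time, with a very large exponent. For permutation transitions, Wang et al. (2025) and Giapitzakis et al. (2025) prove statistical query lower bounds. These works do not determine the exponents studied here.

**Low-degree lower bounds.** We use the cumulant method of Schramm & Wein (2022), written as a dual certificate in the manner of Sohn & Wein (2025). Even et al. (2025) combine it with conditioning, and they and Carpentier & Verzelen (2026) treat related clustering problems. Our new ingredients are cumulant bounds for composed tables and a lemma that raises the exponent by one at each level of branching.

## 3 Formalizing the Data Exponent of a Task

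Fix a rooted tree $T$ with $\ell$ leaves in which every internal node has two children. Each internal node $v$ carries a table $f_v:[n]^2\to[n]$. All entries are independent and uniform. An input $x\in[n]^\ell$ assigns tokens to the leaves. We write $b_v(x)$ for the resulting value at $v$, and $f(x)$ for the value at the root.

The learner knows $T$ and receives $N$ independent examples $(x,y)$ with $x$ uniform. With probability $1-\eta$ the label is $f(x)$. Otherwise the example is *corrupted* and its label is uniform. We let $n\to\infty$.

The **$L$-Hop** task has $b_0=x_0$, $b_i=f_i(b_{i-1},x_i)$ and $f=b_L$. A tree is **balanced** if the leaf counts of any two siblings differ by at most one. The balanced tree with four leaves is **Parallel 2-Hop**.

**Definition 3.1 (Learnability).** $T$ is *learnable at exponent $\alpha$* if, for every $\varepsilon>0$, a polynomial-time algorithm given $n^{\alpha+\varepsilon}$ examples outputs tables computing $f$ on all inputs with probability $1-o(1)$, for every $\eta\in[0,\frac12]$.

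A *predictor of degree $D$* is an $\mathbb R^n$-valued sum of arbitrary functions, each depending on a fresh uniform input $x^0$ and at most $D$ examples. This includes all degree-$D$ polynomials in the training counts.

**Definition 3.2 (Hardness).** $T$ is *low-degree hard below $\alpha$* if, for every $\varepsilon>0$, there is $\delta>0$ with the following property. Whenever $\eta\in(0,\frac12]$ and $N\le\eta\,n^{\alpha-\varepsilon}$, every predictor $g$ of degree at most $n^\delta$ satisfies
$$\mathbb E\,\|g-e_{f(x^0)}\|^2\ge1-o(1).$$

Here $e_a$ is a standard basis vector, so the zero predictor has error 1. We say that $T$ **has exponent $\alpha$** if both definitions hold.

Without a computational restriction, $n^{2+\varepsilon}$ examples give accuracy $1-o(1)$ on every tree. This follows from Hoeffding's inequality and a union bound over the $n^{(\ell-1)n^2}$ choices of tables.

## 4 Data Scaling Law of Multi-Hop Tasks

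**Theorem 4.1 (Theorems B.3 and C.1).** *For every $L\ge3$, the $L$-Hop task has exponent $5/2$.*

The learner works backward from the label. The pair $(x_L,y)$ restricts $b_{L-1}$ to a small set, which is a singleton with constant probability. That set determines the conditional distribution of $x_{L-1}$. There are $n^2$ such distributions, and comparing two of them takes about $\sqrt n$ examples of each. The comparisons reveal $b_{L-1}$, up to renaming, on a constant fraction of examples. The learner then repeats the step one hop earlier.

Pattern matching must instead wait for whole contexts to repeat. A birthday bound quantifies this.

**Proposition 4.2.** *For noiseless data and any evidence threshold $k\ge1$, the expected fraction of inputs in the $k$-coverage is at most $Nn^{-\ell}+\ell2^\ell N^2n^{-\ell-1}$.*

*Proof.* By Definitions 3.1 and 3.2 of Chang et al., an unseen input $x$ can be covered only if there are an index set $I$ and distinct training inputs $x',x''$ with
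$$x'_I=x_I,\qquad x'_{I^c}=x''_{I^c},\qquad f(x')=f(x'').$$
For a given $I$ and pair of examples, the first two conditions have probability $n^{-\ell}$. The third requires distinct cells of some table to hold the same value, which has conditional probability at most $\ell/n$. Take a union bound. ∎

## 5 Branching Governs the Exponent on General Trees

For a node $v$ with $\ell_v$ leaves in its subtree, define
$$\gamma(v)=\begin{cases}(\ell_v+1)/2,&\ell_v\le4,\\ \max\{\gamma(v_+),\,1+\gamma(v_-)\},&\ell_v\ge5.\end{cases}$$
The children are ordered so that $\gamma(v_-)\le\gamma(v_+)$. We call $v_-$ *light* and $v_+$ *heavy*, and write $\gamma(T)$ for the value at the root. This is the recursion for the register, or Strahler, number (Flajolet et al., 1979), with different initial values.

**Theorem 5.1 (Theorems B.5, B.6 and C.1).** *Let $T$ have at least four leaves.*

1. *$T$ is low-degree hard below $\gamma(T)$ and learnable at exponent $\gamma(T)+\frac12$.*
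2. *If $T$ is balanced, it has exponent $\gamma(T)$.*
3. *The task $T_5=f_4(f_3(f_1(x_1,x_2),f_2(x_3,x_4)),x_5)$ has exponent $3=\gamma(T_5)+\frac12$.*

To learn one child of a node, the learner may average over the other, at the cost of a factor $n$ in data. It pays this cost for the light child. Once that child is known, a learned linear map passes the label's information to the heavy child with no further power of $n$ lost. The lower bound shows that the cost of branching persists even if the upper tables are revealed.

**Corollary 5.2.** *Suppose $\ell\ge6$, or $T$ is $L$-Hop with $L\ge4$. At some sample size, a polynomial-time learner recovers $f$ from noiseless data with probability $1-o(1)$ while the expected covered fraction is $o(1)$.*

*Proof.* By Proposition 4.2, it suffices to learn at an exponent below $(\ell+1)/2$. Theorem 4.1 does this for $L\ge4$. Lemma C.2 gives $\gamma(T)\le\log_2\ell+\frac12$, which settles $\ell\ge7$. For $\ell=6$, the same lemma shows that either $\gamma(T)\le\frac52$, or $T$ is balanced and $\gamma(T)=3$. Exponent 3 suffices in both cases. ∎

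## 6 Discussion

### 6.1 Practical Implications

**The measured exponents have a candidate explanation.** Parallel 2-Hop and 3-Hop both have exponent $5/2$, close to the headline measurements in Section 1. The agreement is only suggestive, since those fits use $n\le200$ and vary with model size. A 4-Hop experiment would separate the two accounts: coverage requires exponent at least 3, while $5/2$ is attainable.

**The benefit of Chain-of-Thought depends on branching.** If all intermediate values are shown, each table can be read off from $O(n^2\log n)$ examples. The exponent therefore drops by $\frac12$ on a chain of any length $L\ge3$, and by $d-\frac32$ on a complete tree of depth $d\ge2$.

### 6.2 A Further Generalization Mechanism

Chang et al. propose a preliminary taxonomy with three mechanisms: functional equivalence, algebraic properties of primitives, and shared operators. Independent random tables are meant to leave only the first. Corollary 5.2 shows that another survives. Fragments can be identified by the distributions they induce, even when they never share a context.

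## 7 Conclusion

We determined the data exponent of multi-hop and balanced tasks with at least four inputs, and bounded it within $1/2$ for the remaining trees of those sizes. Extending a chain beyond three hops leaves the exponent unchanged, while each further level of balanced branching adds one.

## A Limitations

The lower bounds are unconditional for low-degree predictors. They do not rule out all polynomial-time algorithms, and low-degree predictions can fail on specially constructed problems (Mao, 2026). They also need label noise, although $\eta=n^{-o(1)}$ suffices. Our algorithms work with or without noise, but we do not show that low-degree polynomials or gradient descent implement them.

The tree is fixed, and constants can be exponential in its size. Inputs come from the whole domain, whereas the experiments of Chang et al. withhold some table entries. The remaining gap of $1/2$ and the Non-Tree task are left open.

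## B Proofs: Exact Recovery in Polynomial Time

Section B.1 states two basic lemmas. Section B.2 proves the upper bounds, and Section B.3 proves the lemmas.

### B.1 Preliminaries

Fix $\varepsilon\in(0,1]$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. Write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le n^\delta Y$ w.o.p. for every $\delta>0$. Unmarked norms are Euclidean or operator norms. Union bounds over polynomially many indices are implicit, and $c_0>0$ denotes a constant that may change between uses.

We use matrix Bernstein (Tropp, 2012) in the following form. Suppose independent centered matrices $X_i$ of polynomial dimension have norms at most $R$, and both $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norms at most $\sigma^2$. Then $\sum X_i\prec\sigma+R$.

The learner splits its data into a constant number of batches and uses a fresh batch at each step. A node is *known* if the learner can compute its value up to a fixed renaming of $[n]$. All procedures commute with renaming, so we analyze them in the true names.

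Let $H_U$ project orthogonally onto the zero-sum vectors supported on $U$, and put $H=H_{[n]}$. Let $\pi_v$ be the law of $b_v$ given the tables. For a non-root node $v$ whose sibling $v'$ has value $u$, let $F_u$ be the $0/1$ transition matrix from $b_v$ to the parent's value. The *fibre* of $c$ under $u$ is $\{a:F_u(a,c)=1\}$. Note that $HF_u=HF_uH$. Put
$$P_v=\sum_u\pi_{v'}(u)F_u,\qquad A_v=n^{-1/2}\sum_uF_uH.$$

**Lemma B.1 (Random tables).** *Let $\nu,G,\Theta,z,U$ be independent of the parent's table. The following hold w.o.p.*

*(a) Fibres have size $\prec1$, so $F_u\prec1$. Two distinct states share a fibre for $\prec1$ values of $u$. Each state is alone in its fibre for at least $n/3$ values of $u$.*

*(b) For $\nu\in\mathbb R^n$, $\sum_u\nu(u)F_uH\prec\|\nu\|$. In particular $A_v\prec1$.*

*(c) If $G=HGH\prec1$, then $\sum_u\nu(u)\big(F_uGF_u^\top-\frac{\operatorname{tr}G}{n}I\big)\prec\|\nu\|$. Here $G$ may depend on those $F_u$ with $\nu(u)=0$.*

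*(d) If $H\Theta\prec1$ and $\|z\|=1$, then $\|z^\top A_v\Theta\|^2=\|H\Theta\|_F^2/n+O_\prec(n^{-1/2})$.*

*(e) If $|U|=\lfloor n/2\rfloor$, then $\|H_UA_vz\|\ge c_0\|Hz\|$.*

Scalar Bernstein, applied upward from the leaves, gives the first estimate below. Parts (a) and (b) then give the others:
$$\pi_v(a)=\tfrac1n+O_\prec(n^{-3/2}),\qquad P_v(a,c)\prec\tfrac1n,\qquad \sqrt n\,HP_v=HA_v+O_\prec(n^{-1/2}).\tag{1}$$

**Lemma B.2 (Comparing means).** *Suppose two random vectors each satisfy $\|\mathbb EZZ^\top\|_F\prec n^\lambda$, with $\lambda\ge0$. From $n^{\lambda+3\varepsilon/4}$ samples of each, one can efficiently distinguish w.o.p. between equal means and means at distance at least $n^{-\varepsilon/10}$.*

### B.2 Main Theorems: Sample Complexity Upper Bounds

**Theorem B.3.** *Every $L$-Hop task is learnable at exponent $5/2$.*

*Proof.* Given $x_{i+1},\dots,x_L$, call a value $c$ of $b_i$ *traceable* if the state is alone in its fibre at every step of the computation continued from $c$. No other value then leads to the same output. By Lemma B.1(a), $c$ is traceable with probability $\rho_i(c)\ge3^{-L}$ over these tokens.

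Define $D_i=c$ if $c$ is traceable and leads to $y$, and $D_i=\bot$ if there is no such $c$. On an uncorrupted example, $D_i\in\{b_i,\bot\}$. The learner has $D_L=y$. We show how to obtain $D_{i-1}$ from $D_i$, up to renaming, for $i\ge2$.

Group the examples by $(x_i,D_i)=(u,c)$. Let $S$ be the fibre of $c$ under $u$ in $f_i$. Let $P$ and $A$ be the matrices of the leaf $x_{i-1}$, and let $\pi$ be the law of $b_{i-1}$. Then
$$\Pr(x_{i-1}=w,\ x_i=u,\ D_i=c)=\frac{\rho_i(c)}{n^2}\Big[(1-\eta)\sum_{a\in S}P(w,a)+\frac\eta n\Big].$$
Thus the law $Q_S$ of $x_{i-1}$ within a group depends only on $S$, and $Q_S(w)\prec1/n$. It is uniform if $S$ is empty. Otherwise the group has probability at least $c_0n^{-2}$, and
$$HQ_S=HPz_S,\qquad z_S=\frac{(1-\eta)\mathbf 1_S}{(1-\eta)n\pi(S)+\eta}.$$

Set $z_\emptyset=0$. Replacing $n\pi(S)$ by $|S|$ changes $z_S$ by $O_\prec(n^{-1/2})$ and makes it independent of $f_{i-1}$. For distinct fibres $S,S'$, the difference of the resulting vectors has support of size $\prec1$ and an entry of magnitude at least $1/(|S|+|S'|+1)$. By (1) and Lemma B.1(e), w.o.p.
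$$\sqrt n\,\|Q_S-Q_{S'}\|\ge n^{-\varepsilon/10}.$$

Apply Lemma B.2 to $\sqrt n\,e_{x_{i-1}}$, with $\lambda=\frac12$. Discard groups that have too few examples for the test or that test equal to uniform. Exactly the groups with nonempty fibres remain, and pairwise tests sort them by fibre. By Lemma B.1(a), each singleton occurs in at least $n/3$ groups, and each larger set in $\prec1$ groups. The classes of size at least $n/3$ therefore name the $n$ values of $b_{i-1}$. Set $D_{i-1}$ to the class of $(x_i,D_i)$ when it is one of these, and to $\bot$ otherwise.

Finally, recover $f_1,\dots,f_L$ in order. Given $(b_{i-1},x_i)$, the variable $D_i$ equals $b_i$ with probability at least $3^{-L}/2$. It equals any other given token with probability at most $1/n$. A plurality vote that ignores $\bot$ finds every entry w.o.p. ∎

**Features.** A *feature for $v$* is a vector $Z$ that the learner computes from $y$ and the leaves outside the subtree of $v$. Given $b_v$, it is independent of the leaves inside that subtree. Its *signal* is the matrix $\Psi$ with rows $\mathbb E[Z\mid b_v=a]^\top$. Its *noise* is
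$$\Lambda=\max_a\|\mathbb E[ZZ^\top\mid b_v=a]\|_F.$$
These expectations are over a fresh example.

Write $\approx$ for equality up to $O_\prec(n^{-\varepsilon/2})$. A matrix $\Theta$ with $n$ rows is *good* if $H\Theta\prec1$ and, w.o.p., its rows are pairwise at distance at least $c_0$. This implies $\|H\Theta\|_F^2\ge c_0n$. A feature *follows* $\Theta$ if $\Theta$ is good and $H\Psi\approx H\Theta$. At the root, $e_y$ follows $(1-\eta)I$.

**Lemma B.4.** *Let $Z$ be a feature for $v$ that follows $\Theta$.*

*(i) Clustering. If both children are known and $\Lambda\prec n^\lambda$ with $\lambda\ge0$, then $\Omega(n^{2+\lambda+\varepsilon})$ examples make $v$ known w.o.p.*

*(ii) Averaging. If $\Theta$ is independent of $f_v$, then $\sqrt n\,Z$ is a feature for either child $w$, and it follows $A_w\Theta$.*

*(iii) Conditioning. If one child is known and has value $u$, then $\sqrt n\,e_u\otimes Z$ is a feature for the other child. It follows $n^{-1/2}[F_1\Theta,\dots,F_n\Theta]$ and has noise at most $2\sqrt n\,\Lambda$.*

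*Proof.* (i) Each of the $n^2$ cells of $f_v$ has probability at least $c_0n^{-2}$. Cells with the same value give the same mean of $Z$, and other pairs give means at distance at least $c_0$. Apply Lemma B.2.

(ii) The new signal is $\sqrt nP_w\Psi$. Use (1) and Lemma B.1(b). Row separation is Lemma B.1(d) with $z=(e_a-e_{a'})/\sqrt2$.

(iii) The new signal has blocks $\sqrt n\,\pi(u)F_u\Psi$, where $\pi$ is the law of $u$. By Lemma B.1(a), two distinct states go to distinct values under all but $\prec1$ of the $F_u$. This gives separation, and $F_u\prec1$ gives the norm bounds. The conditional second moment has $n$ diagonal blocks, each of Frobenius norm at most $2\Lambda$. ∎

Let $h(v)$ and $\bar h(v)$ count the light and heavy edges from the root to $v$. Every node with at least three leaves satisfies $\gamma(v_-)\le\gamma(v)-1$ and $\gamma(v_+)\le\gamma(v)$. Hence every internal node satisfies
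$$h(v)+\gamma(v)\le\gamma(T).\tag{2}$$
Call a node *large* if it has at least four leaves. A large node has $\gamma(v)\ge\frac52$, since it has exactly four leaves, a large child, or two internal children.

**Theorem B.5.** *A balanced tree with $\ell\ge4$ is learnable at exponent $\gamma(T)$.*

*Proof.* Start at the root with $e_y$. At each internal node, recurse on the light child by averaging, then on the heavy child by conditioning. Then cluster the node itself if $h(v)\ge1$. The matrix followed at a node depends only on tables at its proper ancestors, so averaging is permitted.

The feature at $v$ is $n^{(h+\bar h)/2}$ times the indicator vector of $y$ and the $\bar h$ sibling values conditioned on. If $h\ge1$, then (1) and Lemma B.1(a) show that each outcome has probability $\prec n^{-\bar h-1}$ given $b_v$. So $\Lambda\prec n^{h+\bar h/2-1/2}$, and clustering needs exponent $\frac32+h+\bar h/2$.

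By induction on the number of leaves, adding one leaf to a balanced tree raises $\gamma$ by $0$ or $\frac12$. Therefore $\gamma(v_+)\le\gamma(v)-\frac12$ at every node with at least three leaves. It follows that $h+\bar h/2+\gamma(v)\le\gamma(T)$. Since $\gamma(v)\ge\frac32$, the examples suffice.

Only the heavy path from the root remains. It is a multi-hop task whose inputs are known and independent, with known, nearly uniform laws. Rejection sampling makes them uniform at a constant cost. Apply Theorem B.3. ∎

**Theorem B.6.** *Every tree with $\ell\ge4$ is learnable at exponent $\gamma(T)+\frac12$.*

*Proof.* For each large node $v$, choose an independent random set $U_v$ of $\lfloor n/2\rfloor$ values of its light child. Process $v$ in this order: learn $v_-$, build a feature $Z_v\in\mathbb R^n$, learn $v_+$, and cluster $v$. We maintain two properties.

- **(I1)** $\|Z_v\|^2\prec n^{h(v)}$ uniformly over examples, and $\mathbb EZ_vZ_v^\top\prec n^{h(v)-1}$.
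- **(I2)** $Z_v$ follows a matrix $\Theta_v$. Given the random sets, $\Theta_v$ depends only on tables at proper ancestors of $v$ and on entries of $f_v$ whose light input is in $U_v$.

By (1), the second bound in (I1) also holds conditionally on the value of either child. By (2), the available exponent is at least $h(v)+3$. Clustering $v$ needs at most $h(v)+2$.

**Building $Z_v$.** Climb from $v$ along light edges as far as possible, reaching $\hat v$ after $j\ge0$ steps. Let $P$ be the transition matrix from $b_v$ to $b_{\hat v}$. Let $B$ be $H$ times the product of the $j$ matrices $A$ along this path. Then $B=HBH$ and $n^{j/2}HP\approx B$. Repeated use of Lemma B.1(b,d) shows that $B$ is good.

If $\hat v$ is the root, take $Z_v=n^{j/2}e_y$ and $\Theta_v=(1-\eta)B$. Both properties hold.

Otherwise $\hat v=r_+$ for a large node $r$, and $h(v)=h(r)+j$. The learner already has $Z_r$, $u=b_{r_-}$ and $w=b_{v_-}$. For each value of $u$, it computes the empirical mean $\widehat M(u)$ of
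$$X=n^{(j+1)/2}\,\pi_{v_-}(w)^{-1}\,H_{U_v}e_wZ_r^\top.$$
It then sets
$$Z_v=n^{j/2}\,\mathbf 1[u\notin U_r]\,\widehat M(u)Z_r.$$

By (I1), $X\prec n^{(h(v)+3)/2}$, and both $\mathbb E[XX^\top\mid u]$ and $\mathbb E[X^\top X\mid u]$ are $\prec n^{h(v)+2}$. Each $u$ occurs in at least $c_0n^{h(v)+2+\varepsilon}$ examples w.o.p. Let $\Psi_r$ be the signal of $Z_r$, and let $F_u$ refer to the node $r_+$. Matrix Bernstein gives
$$\widehat M(u)\approx n^{(j+1)/2}H_{U_v}P_{v_-}PF_u\Psi_r\approx H_{U_v}A_{v_-}BF_uH\Theta_r.$$
In particular $\widehat M(u)\prec1$, which gives (I1) for $v$.

Put $G=H\Theta_r\Theta_r^\top H$. The signal of $Z_v$ satisfies
$$
\begin{aligned}
H\Psi_v&=n^{j/2}HP\sum_{u\notin U_r}\pi_{r_-}(u)F_u\Psi_r\widehat M(u)^\top\\
&\approx B\Big[\frac1n\sum_{u\notin U_r}F_uGF_u^\top\Big]B^\top A_{v_-}^\top H_{U_v}.
\end{aligned}
$$
By (I2), $G$ is independent of the matrices $F_u$ in this sum. Lemma B.1(c) shows that the bracket is $\approx\tau I$, where $\tau=\lceil n/2\rceil n^{-2}\operatorname{tr}G$ satisfies $c_0\le\tau\prec1$. Set
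$$\Theta_v=\tau BB^\top A_{v_-}^\top H_{U_v}.$$
This matrix is $\prec1$ and has the dependence required by (I2). For $z=e_a-e_{a'}$ with $a\ne a'$, Cauchy–Schwarz gives $\|BB^\top z\|\ge\|B^\top z\|^2/\sqrt2\ge c_0$. The vector $BB^\top z$ has zero sum and is independent of $f_v$. Lemma B.1(e) therefore gives $\|\Theta_v^\top z\|\ge c_0$, proving (I2).

**Small subtrees.** It remains to learn a child $v$ of a large node when $v$ has two or three leaves. Define $\hat v$, $j$ and $r$ as above.

If $\hat v$ is the root, use $n^{j/2}e_y$. Here $j\ge1$, and (1) gives $\Lambda\prec n^{h(v)-1/2}$.

Otherwise, apply conditioning to $Z_r$ and then average $j$ times. Averaging is permitted by (I2). If $j=0$, then $\Lambda\prec n^{h(r)+1/2}$. If $j\ge1$, the resulting feature has dimension $n^2$, and (I1) bounds its second moment by $O_\prec(n^{h(v)-1})$ in operator norm. The same bound holds given $b_v$, because $P(a,c)\prec\pi_{\hat v}(c)$. Thus $\Lambda\prec n^{h(v)}$.

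If $v$ has two leaves, cluster it. If it has three, condition on its leaf child, cluster its other child, and then cluster $v$. The exponent needed is at most $h(v)+\gamma(v)+\frac12$ when $j\ge1$, and at most $h(r)+3$ when $j=0$. Both are at most $\gamma(T)+\frac12$ by (2).

A final plurality vote on $y$ gives the root's values their true names. ∎

### B.3 Proofs of the Lemmas

*Proof of Lemma B.1.* Part (a) consists of binomial tail bounds. For its last claim, a state is alone with probability $(1-1/n)^{n-1}>1/e$, independently over $u$.

In (b) and (c), the summands are independent, centered and $\prec|\nu(u)|$. Centering in (c) uses $G\mathbf 1=0$. Truncating at the fibre bound changes their means by a superpolynomially small amount, and matrix Bernstein applies.

For (d), put $G=H\Theta\Theta^\top H$. Enumerate the cells $i=(a,u)$, with values $c_i$ and weights $w_i=z_a/\sqrt n$. Then $\sum w_i^2=1$ and
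$$\|z^\top A_v\Theta\|^2=\sum_iw_i^2G(c_i,c_i)+2\sum_iw_iS_{i-1}(c_i),\qquad S_i(c)=\sum_{k\le i}w_kG(c_k,c).$$
By Hoeffding, the first sum is $\operatorname{tr}G/n+O_\prec(n^{-1/2})$. Each $S_i(c)$ is centered, with variance $\prec1/n$ and increments $\prec n^{-1/2}$. So Bernstein gives $\max_{i,c}|S_i(c)|\prec n^{-1/2}$. The second sum is a martingale. Stop it when that bound first fails and apply Azuma's inequality to see that it is $\prec n^{-1/2}$.

For (e), assume $\|Hz\|=1$. The coordinates of $A_vz$ are i.i.d. and centered, with variance $1/n$ and fourth moment at most $4/n^2$. Pair up the coordinates in $U$. By Paley–Zygmund and Chernoff, a constant fraction of the pairs differ by at least $n^{-1/2}$ w.o.p. The restriction to $U$ is thus at distance at least $c_0$ from every constant vector. ∎

*Proof of Lemma B.2.* Form two independent estimates of the difference $\Delta$ of the means, each from $n^{\lambda+\varepsilon/2}$ samples per vector. Their common covariance satisfies $\|\Sigma\|_F\prec n^{-\varepsilon/2}$. Their inner product has mean $\|\Delta\|^2$ and variance $2\Delta^\top\Sigma\Delta+\|\Sigma\|_F^2$. By Chebyshev, comparing it with $n^{-\varepsilon/5}/2$ errs with probability $o(1)$. Take the majority of $\lceil\log^2n\rceil$ repetitions. ∎

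## C Proofs: Low-Degree Hardness

Section C.1 introduces small subtasks called gadgets. Section C.2 derives the lower bound from four lemmas, which Section C.3 proves.

### C.1 Preliminaries

The *rank* $\operatorname{rk}\sigma$ of a partition is the size of its ground set minus its number of blocks. Write $\sigma\le\sigma'$ if $\sigma$ is finer, and $\wedge,\vee$ for meet and join. Rank is submodular:
$$\operatorname{rk}\sigma+\operatorname{rk}\sigma'\ge\operatorname{rk}(\sigma\wedge\sigma')+\operatorname{rk}(\sigma\vee\sigma').\tag{3}$$

With $M(B)=\mathbb E\prod_{j\in B}X_j$, the joint cumulant is the sum over partitions
$$\kappa(X_1,\dots,X_m)=\sum_\lambda\mu_\lambda\prod_{B\in\lambda}M(B),\qquad\mu_\lambda=(-1)^{|\lambda|-1}(|\lambda|-1)!.$$
It is multilinear. We use three standard facts (Leonov & Shiryaev, 1959).

- **(K1)** For any set function with $M(\emptyset)=1$, this sum vanishes if $M$ factorizes across a split of the indices into two nonempty sets.
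- **(K2)** $\mathbb E[X_0\prod_{j\in A}X_j]=\sum_{S\subseteq A}\kappa(X_0,(X_j)_{j\in S})\,M(A\setminus S)$.
- **(K3)** The cumulant of $m$ products is the sum, over partitions of their factors that connect all $m$ products, of the product of the cumulants of the parts.

Fix $\delta\in(0,\frac12)$ and consider orders $m\le2n^\delta$. At order $m$, write $X\lesssim Y$ for $X\le n^{C\delta m}Y$, where $C$ depends only on $T$. This absorbs factors $m^{O(m)}$, including numbers of partitions and Möbius coefficients. All $L^2$ norms use uniform probability measures.

**Gadgets.** A gadget has a central table $\mathsf F$ and three *ports*, each either hidden or visible.

- Port 1 is one input $a_1$ of $\mathsf F$. It is always hidden, meaning that it is read from another table of the gadget.
- Port 2 is the other input $a_2$. It is either hidden in the same way, or a leaf and hence visible.
- Port 3 is the output of $\mathsf F$. If it is visible, the gadget's output is $z=\mathsf F(a_1,a_2)$. If it is hidden, the gadget also contains the parent node, whose other child must be a leaf $u$.

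In the last case, generate the parent's table as $(a,u)\mapsto\mathsf G(\beta_u^{-1}(a),u)$. Here $\mathsf G$ is a uniform table and the $\beta_u$ are independent uniform permutations, so the law is unchanged. The gadget's output is then $z=\beta_u^{-1}(\mathsf F(a_1,a_2))$.

In all cases the output has density
$$q(x,z)=n\,\mathbf 1[\mathsf F(a_1,a_2)=a_3],$$
where $a_3=z$ if port 3 is visible and $a_3=\beta_u(z)$ otherwise. The *strength* of a gadget with $k$ hidden ports is $(k+3)/2$. The tasks 2-Hop, Parallel 2-Hop, 3-Hop and $T_5$ are gadgets with hidden ports $\{1\}$, $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$.

**Frames.** A *frame of depth $d$* is a set of $2^d$ nodes, none an ancestor of another, such that the path from the root to each passes exactly $d$ *branch nodes*. A branch node has frame nodes in the subtrees of both children.

Given gadgets rooted at the nodes of a frame, let $\mathcal R$ reveal the tables $\mathsf G$ and all tables outside the gadgets. All cumulants below are conditional on $\mathcal R$. By (1), w.o.p. the cell read by a hidden port 1 or 2 takes each value with probability at most $4/n^2$ over $x$. We assume this event.

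Finally, put $p(x,y)=n\mathbf 1[f(x)=y]$. For independent uniform *points* $\omega_j=(x^j,y^j)$, define
$$V_m=\mathbb E_\omega\,\kappa\big(p(\omega_1),\dots,p(\omega_m)\big)^2.$$

### C.2 Main Theorem: Sample Complexity Lower Bound

**Theorem C.1.** *Every tree with $\ell\ge4$ is low-degree hard below $\gamma(T)$. The task $T_5$ is low-degree hard below $3$.*

**Lemma C.2 (Finding gadgets).** *Let $\gamma(T)\ge d+\alpha_0$, with $d\ge0$ an integer and $\alpha_0\in\{2,\frac52\}$. Then $T$ has a frame of depth $d$ in which every node has at least $2\alpha_0-1$ leaves and is the root of a gadget of strength at least $\alpha_0$.*

**Lemma C.3 (Cumulant certificate).** *Every predictor of degree $D$ satisfies*
$$\mathbb E\big[\|g-e_{f(x^0)}\|^2\mid\mathcal R\big]\ge1-\frac1n\sum_{k=0}^D(N/\eta)^kV_{k+1}.$$

**Lemma C.4 (One gadget).** *For a gadget of strength at least $\alpha_0$ and $t\ge2$ independent uniform points $(x^j,z^j)$,*
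$$\mathbb E\,\kappa\big(q(x^1,z^1),\dots,q(x^t,z^t)\big)^2\lesssim n^{2-\alpha_0t}.$$

**Lemma C.5 (Lifting).** *Suppose the frame has depth $d$ and its gadgets have strength at least $\alpha_0\ge2$. Then w.o.p. over $\mathcal R$, we have $V_1\le n^\delta$ and $V_m\lesssim n^{2-(d+\alpha_0)m}$ for all $2\le m\le2n^\delta$.*

*Proof of Theorem C.1.* Write $\alpha=\gamma(T)=d+\alpha_0$ and take the frame from Lemma C.2. For $T_5$, instead take the whole tree as one gadget, with $d=0$ and $\alpha=\alpha_0=3$. If $N\le\eta n^{\alpha-\varepsilon}$ and $D\le n^\delta$, Lemma C.5 gives w.o.p.
$$\sum_{k=0}^D(N/\eta)^kV_{k+1}\le n^\delta+n^{2-\alpha}\sum_{k\ge1}n^{(2C\delta-\varepsilon)k}.$$
This is $o(n)$ when $\delta\le\varepsilon/(4C)$. Apply Lemma C.3 and average over $\mathcal R$. ∎

### C.3 Proofs of the Lemmas

*Proof of Lemma C.2.* We use induction on the tree. If $d\ge1$, then $\ell\ge5$. By the recursion for $\gamma$, either one child has value at least $d+\alpha_0$, or both have value at least $d-1+\alpha_0$. Take the frame in that child, or the union of the two frames.

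If $d=0$, take a lowest node with at least $2\alpha_0-1$ leaves. If both its children are internal, it is the root of a gadget with hidden ports $\{1,2\}$. Otherwise its subtree is 2-Hop when $\alpha_0=2$, and 3-Hop when $\alpha_0=\frac52$. ∎

*Proof of Lemma C.3.* Let $\omega_1,\dots,\omega_N$ now be the examples, and let $\omega_0=(x^0,y^0)$ with $y^0$ an independent uniform token. An example has density $\tilde p=\eta+(1-\eta)p$. Let $\chi_S$ indicate that all examples in $S$ are corrupted, and put
$$W=\sum_{S\subseteq[N],\ |S|\le D}\eta^{-|S|}\chi_S\,\kappa\big(p(\omega_0),(\tilde p(\omega_j))_{j\in S}\big).$$
Each cumulant is computed at fixed points and then evaluated at the examples.

Since $\tilde p$ integrates to 1, (K1) shows that the cumulant integrates to zero in each $\omega_j$ with $j\in S$. Corrupted examples are uniform, so the terms of $W$ are orthogonal. Hence
$$\mathbb EW^2\le\sum_{k=0}^D(N/\eta)^kV_{k+1}.$$

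Let $\psi$ depend on $\omega_0$ and the examples in a set $A$ with $|A|\le D$. Only sets $S\subseteq A$ contribute to $\mathbb E[W\psi]$. Integrating against the uniform measure and using (K2),
$$\mathbb E[W\psi]=\int\psi\sum_{S\subseteq A}\kappa\big(p(\omega_0),(\tilde p(\omega_j))_{j\in S}\big)\,\mathbb E\!\!\prod_{j\in A\setminus S}\!\!\tilde p(\omega_j)=\mathbb E[p(\omega_0)\psi].$$
By linearity this holds for $\psi=ng_{y^0}$. Since $\mathbb Ep(\omega_0)^2=n$,
$$n\,\mathbb E\|g-e_{f(x^0)}\|^2=\mathbb E(\psi-p(\omega_0))^2=n-2\mathbb E[W\psi]+\mathbb E\psi^2\ge n-\mathbb EW^2.\qquad∎$$

*Proof of Lemma C.4.* Fix the points. Replacing $q$ by $q-1$ leaves the cumulant unchanged. Let $\sigma_e$ partition the points by the value of port $e$. For a visible port it is determined by the points. For a hidden port, also let $\xi_e$ partition the points by the cell that is read; the cell of port 3 is $(u,z)$. Write $\sigma$ for the tuple of partitions at hidden ports.

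**Step 1: averaging the central table.** For $B\subseteq[t]$, averaging $\prod_{j\in B}(q(x^j,z^j)-1)$ over $\mathsf F$ gives
$$K_B(\sigma)=\prod_{C}\ \mathbb E_{c\in[n]}\prod_{j\in C}\big(n\mathbf 1[c=a_3^j]-1\big),$$
where $C$ runs over the blocks of $\sigma_1\wedge\sigma_2$ on $B$. A singleton block contributes zero. A block on which $\sigma_3$ has class sizes $t_1,t_2,\dots$ contributes at most $1+\sum_in^{t_i-1}$ in absolute value. Thus
$$|K_B(\sigma)|\lesssim n^{\operatorname{rk}(\sigma_1\wedge\sigma_2\wedge\sigma_3)},\qquad K_B(\sigma)=0\ \text{ if }\sigma_1\wedge\sigma_2\text{ has a singleton}.\tag{4}$$

**Step 2: removing the permutations.** Suppose port 3 is hidden. Let $\zeta$ partition the points by $u$, and let $k_u(B)$ count the distinct cells $(u,z)$ in $B$. Relative to independent uniform values, the permutation values at these cells have density
$$\vartheta(B)\,\mathbf 1[\text{distinct cells with equal }u\text{ have distinct values}],\qquad\vartheta(B)=\prod_u\frac{n^{k_u(B)}}{(n)_{k_u(B)}},$$
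where $(n)_k$ is the falling factorial. Absorb the indicator into $K_B$. This preserves (4).

Let $Y\sim\mathrm{Gamma}(n+1)$ and $X=n/Y$, so that $\mathbb EX^k=n^k/(n)_k$. Cauchy–Schwarz applied to $|Y-n|^kY^{-k}$ gives $\mathbb E|1-X|^k\le(Ck)^kn^{-k/2}$ for $1\le k\le n/4$. For the nonempty set $B'$ of points in one cell,
$$X=\sum_{J\subseteq B'}(-1)^{|J|}(1-X)^{\mathbf 1[J\ne\emptyset]}.$$
Multiply over cells, using an independent copy of $X$ for each $u$. Taking expectations gives
$$\vartheta(B)=\sum_{J\subseteq B}\epsilon(J),\qquad\epsilon(J)=(-1)^{|J|}\prod_u\mathbb E(1-X)^{k_u(J)}.$$
If port 3 is visible, put $\vartheta=1$ and use only $J=\emptyset$.

**Step 3: expanding the cumulant.** By Möbius inversion, write $K_B(\sigma)=\sum_{\sigma'\le\sigma}\widehat K_B(\sigma')$. Then $\widehat K_B$ also satisfies (4). The function $K_B$ factorizes over the blocks of the join $\bigvee\sigma$ of the hidden partitions. So does $\widehat K_B$, because the interval below $\sigma$ is a product over those blocks.

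Put $\bar\sigma_e=\sigma_e\vee\xi_e$ for hidden ports and $\bar\sigma_e=\sigma_e$ for visible ones. Independent uniform cell values satisfy the equalities in $\sigma$ with probability
$$w_B(\sigma)=\prod_{e\text{ hidden}}n^{-(\operatorname{rk}\bar\sigma_e-\operatorname{rk}\xi_e)},$$
with joins and ranks computed on $B$. The moment on $B$ is $\vartheta(B)\sum_\sigma\widehat K_B(\sigma)w_B(\sigma)$. Hence
$$\kappa=\sum_{\sigma,J}\widehat K_{[t]}(\sigma)\sum_{\lambda\ge\bigvee\sigma}\mu_\lambda\prod_{B\in\lambda}\epsilon(J\cap B)\,w_B(\sigma|_B).\tag{5}$$
We have $\prod_Bw_B(\sigma|_B)\le w_{[t]}(\sigma)$, since the rank of a system of equalities is subadditive.

Let $s$ be the number of blocks in the join of the hidden $\bar\sigma_e$. If port 3 is visible, (K1) shows that the inner sum in (5) vanishes unless $s=1$. If it is hidden, the inner sum vanishes unless these blocks are connected by pairs of points in $J$ with equal $u$. When $s\ge2$, this has two consequences.

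- $J$ meets at least $s$ distinct cells, so $\prod_B|\epsilon(J\cap B)|\lesssim n^{-s/2}$.
- Passing from $\xi_3$ to $\zeta$ takes at least $s-1$ merges, so $\operatorname{rk}\zeta\ge\operatorname{rk}\xi_3+s-1$.

**Step 4: averaging over the points.** Write $r_e=\operatorname{rk}\bar\sigma_e$, and write $r_{12},r_{13},r_{123}$ for the ranks of the corresponding meets. The square of a nonzero term $(\sigma,J)$ in (5) is
$$\lesssim n^{2r_{123}-(s-1)}\prod_{e\text{ hidden}}n^{-2(r_e-\operatorname{rk}\xi_e)}.$$
Fix a pattern of the points, consisting of the $\xi_e$, the visible $\sigma_e$, and $\zeta$ if present. A given pair $(\zeta,\xi_3)$ has probability at most $n^{-\operatorname{rk}\zeta-\operatorname{rk}\xi_3}$. A pattern that allows this term therefore has probability
$$\lesssim n^{-(s-1)}\prod_{e\text{ hidden}}n^{-2\operatorname{rk}\xi_e}\prod_{e\text{ visible}}n^{-r_e}.$$
Multiplying, $\mathbb E\kappa^2\lesssim\max n^{-2E-2(s-1)}$, where
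$$E=\sum_{e\text{ hidden}}r_e+\frac12\sum_{e\text{ visible}}r_e-r_{123}.$$

The hidden partitions have a join of rank $t-s$, and (4) gives $r_{12}\ge t/2$. Using (3), twice in the last row, we obtain:

| Hidden ports | Lower bound on $E-(t-s)$ |
|---|---|
| $\{1\}$ | $(r_2+r_3)/2-r_{123}\ge0$ |
| $\{1,2\}$ | $r_{12}+r_3/2-r_{123}\ge r_{12}/2\ge t/4$ |
| $\{1,3\}$ | $r_{13}+r_2/2-r_{123}\ge r_2/2\ge t/4$ |
| $\{1,2,3\}$ | $r_{12}+\operatorname{rk}((\bar\sigma_1\vee\bar\sigma_2)\wedge\bar\sigma_3)-r_{123}\ge t/2$ |

With $k$ hidden ports, $E\ge t-s+(k-1)t/4$. Thus $\mathbb E\kappa^2\lesssim n^{2-(k+3)t/2}$. ∎

*Proof of Lemma C.5.* Given $\mathcal R$ and $x$, the root is a fixed function of the gadget outputs $z=(z_i)$. Let $\phi^x(z,y)$ be $n$ times the indicator that this function equals $y$. With $\mathbb E_i$ denoting the uniform average over $z_i$, decompose
$$\phi^x=\sum_S\phi^x_S,\qquad\phi^x_S=\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\ \phi^x.$$

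**Step 1: contraction along a path.** We claim that, uniformly in $x$, $S$, $i\in S$ and $\psi$,
$$\big\|\mathbb E_i[\psi(z_i)\phi_S^x]\big\|_{L^2}^2\prec n^{|S|-1-d}\,\|\psi\|_{L^2}^2.\tag{6}$$

We may assume that $\psi$ has zero sum. We may also drop the projections $\mathrm{Id}-\mathbb E_{i'}$ for $i'\ne i$, since they are contractions. Fix $z_{S\setminus\{i\}}$. The remaining operator multiplies the row vector $\psi$ by the transition matrix from $z_i$ to the root. This is a product of matrices $\sum_u\nu(u)F_u$, where $\nu$ is the law of a sibling, possibly preceded by one such matrix from $\mathsf G$. Every factor preserves zero sums and is $\prec1$ by Lemma B.1(a).

At least $d-|S|+1$ branch nodes on the path have no gadget of $S$ on their other side. At such a node the sibling depends on some uniform $z_{i'}$. With the other outputs fixed, it does so through maps with fibres of size $\prec1$. So $\max\nu\prec1/n$ and $\|\nu\|\prec n^{-1/2}$. Since $\nu$ is independent of the node's table, Lemma B.1(b) shows that this factor contracts zero-sum row vectors by $O_\prec(n^{-1/2})$. This proves (6).

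The same fibre bound gives $\mathbb E[p\mid\mathcal R]=\phi^x_\emptyset\prec1$, and hence $V_1\prec1$.

**Step 2: expanding into networks.** Let $m\ge2$. With $q_i$ the density of gadget $i$,
$$p(x,y)=\sum_S\mathbb E_z\Big[\phi_S^x(z,y)\prod_{i\in S}q_i(x,z_i)\Big].$$
Expand the cumulant by choosing a set $S_j$ for each point $j$. Empty sets contribute zero. Call $(j,i)$ with $i\in S_j$ an *incidence*, and let $I=\sum_j|S_j|\ge m$. By (K3) and independence of the gadgets, we obtain a sum over partitions of the incidences. Each part lies within one gadget, and the parts together connect the $m$ points. Fix such a partition, with $P$ parts.

A part of size one has cumulant 1 and contributes zero, since $\phi_S^x$ is centered in each $z_i$ with $i\in S$. For a part of size $t\ge2$, symmetry shows that the cumulant depends on $z^1,\dots,z^t$ only through their equality pattern. A pattern $\rho$ has probability at least $2^{-t}n^{-\operatorname{rk}\rho}$. By Lemma C.4, the cumulant at that pattern has mean square $\lesssim n^{2-\alpha_0t+\operatorname{rk}\rho}$ over $x$. Möbius inversion now writes the cumulant as
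$$\sum_\rho\theta_\rho(x)\,n^{\operatorname{rk}\rho}\,\mathbf 1[z\text{ is constant on the blocks of }\rho],\qquad\mathbb E_x\theta_\rho^2\lesssim n^{2-\alpha_0t-\operatorname{rk}\rho}.$$

Choose one $\rho$ for each part, and let $Q$ be the total number of their blocks. After integration over $z$, each block becomes a single uniform *variable*. The resulting term is $\theta(x)\,\mathcal N^x(y^1,\dots,y^m)$, where $\theta$ is the product of the coefficients and
$$\mathcal N^x=\mathbb E_{\text{variables}}\prod_{j=1}^m\phi^{x^j}_{S_j}(\cdot,y^j).$$
Coefficients of different parts depend on disjoint sets of input tokens. Therefore
$$\mathbb E_x\theta^2\lesssim n^{2P-\alpha_0I-(I-Q)}.\tag{7}$$

**Step 3: bounding a network.** Form the bipartite graph of points and variables, with one edge per incidence. By centering, $\mathcal N^x=0$ unless every variable has degree at least two. Choose a spanning forest and root each component at a variable. Let $R$ be the number of edges outside the forest, which is the cycle rank. Cut each of these edges into two open ends.

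The cut network is a composition of operators, applied to the constant function 1 at each root.

- A point maps its parent variable to its other arguments, including $y^j$. Its squared norm is bounded by (6).
- A variable with $k\ge1$ edges other than a parent edge acts by $\psi\mapsto n^{k-1}\psi(z_1)\mathbf 1[z_1=\dots=z_k]$. Its squared norm is $n^{k-1}$. The numbers $k$ sum to $m+R$.

Rejoining a cut edge applies $\Phi\mapsto\mathbb E_z\Phi(z,z)$, which has squared norm $n$. Multiplying these bounds gives, uniformly in $x$,
$$\|\mathcal N^x\|_{L^2}^2\lesssim n^{I-m-dm}\cdot n^{m+R-Q}\cdot n^R=n^{I-Q-dm+2R}.\tag{8}$$

Identifying the variables within each part cannot decrease the cycle rank. It produces a connected graph with $I$ edges and $m+P$ vertices. Hence $R\le I-m-P+1$. By (7) and (8), the term has mean square
$$\lesssim n^{2P-\alpha_0I-dm+2R}\le n^{2-(d+2)m-(\alpha_0-2)I}\le n^{2-(d+\alpha_0)m}.$$
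There are $m^{O(m)}$ terms, so the triangle inequality completes the proof. ∎
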